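\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Last}{\textsc{Last}}
\newcommand{\Win}{\textsc{Window}}

\title{Optimal Rates for Distributed Learning under\\
Correlated, Bursty and Data-Dependent Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for training over lossy networks usually treat packet
drops as independent coin flips. In that model, Yu et al.\ (2019) proved a rate
whose leading term grows with both the drop rate $p$ and the data
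heterogeneity. We ask: \emph{how fast can a parameter server system learn when
drops are correlated, come in bursts, or depend on the data?}
If each packet is dropped with conditional probability at most $p$,
independently of the data but with any correlation between links, we obtain the
rate $\sigma/\sqrt{nT}+1/((1-p)T)$ for $n$ workers and $T$ rounds. The
algorithm has the same traffic as that of Yu et al., and heterogeneity enters
only through an exponentially small term. The result extends to outages whose
lengths have power-law tails. We then determine the price of letting drops
depend on the data. It is a logarithmic factor on the second term when drop
probabilities are at most $p$, and a polynomial factor for power-law outages.
In high dimension, each rate is matched up to a constant by a lower bound for
all randomized algorithms, even with packets of unlimited size.
\end{abstract}

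\section{Introduction}

Data-parallel training moves a model-sized vector to and from every worker in
every iteration, and making sure that all of it arrives is expensive.
\citet{yu} asked whether training converges without this guarantee, and how
fast. In their setting the model is cut into blocks, each owned by a server,
and every round has two communication steps.
\begin{enumerate}
\item \textbf{Reduce-Scatter (RS).} Each of the $n$ workers sends one block to
each server.
\item \textbf{All-Gather (AG).} Each server sends one block to each worker.
\end{enumerate}
Every packet is dropped independently with probability $p$. Their algorithm,
RPS, averages the model blocks that arrive. For smooth nonconvex objectives with
gradient variance $\sigma^2$ and heterogeneity at most $\zeta^2$ everywhere,
their main theorem, with their learning rate, gives
\begin{equation}\label{eq:rps}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|^2\lesssim
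\frac{(\sigma+\zeta)(1+\sqrt{n\alpha_2})}
{(1-\sqrt{\alpha_1-\alpha_2})\sqrt{nT}}+\frac1T
+\frac{n(\sigma^2+\zeta^2)}{(1+n\alpha_2)\sigma^2T+n\alpha_2\zeta^2T}.
\end{equation}
Here $\alpha_1,\alpha_2$ depend on $n$ and $p$, and $\alpha_2=O(1/n)$ for
fixed $p$.

Both $\zeta$ and $p$ appear in the leading term of \eqref{eq:rps}. The drop
model is also restrictive. A congested switch drops many packets together, an
outage can last for many rounds, and whether a packet misses its deadline can
depend on the sample that produced it.

We improve the rate and remove the independence assumption. Call the drops
\emph{oblivious} if they are independent of the training samples. We give an
algorithm, MPS, with the traffic of RPS and with no acknowledgments, relays or
erasure codes. Let $L$ be the smoothness constant and $\Delta$ the initial gap.
For all oblivious drops of conditional probability at most $p$, and in
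particular in the model of \citet{yu}, its output satisfies
\begin{equation}\label{eq:headline}
\E\|\nabla f(\hat x)\|^2\lesssim
\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta}{(1-p)T}+\zeta^2p^{T/2}.
\end{equation}
The hidden constant is universal, and $\zeta$ is measured at the starting point
only. No sharper analysis of RPS gives \eqref{eq:headline}
(Proposition~\ref{prop:rps}).

More generally, we describe a network by the fraction $\pi(h)$ of a server's
links that may stay silent for $h$ rounds. Under a decay condition on $\pi$, we
find the minimax rate for both oblivious and data-dependent drops. The two rates
differ, as Table~\ref{tab} shows. The reason is that a network that sees the
samples can delay the informative ones. Even if it must deliver every packet
with probability at least $1-p$, it can cancel a weak gradient signal exactly
for a logarithmic number of rounds.

\begin{table}[t]
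\centering
\begin{tabular}{lll}
\toprule
Drops & Rate & Linear speedup for\\
\midrule
Independent, fixed $p$: bound \eqref{eq:rps}
 & $O(1/\sqrt{nT}+n/T)$ & $T\gtrsim n^3$\\
\midrule
Probability $\le p$, oblivious
 & $\Theta(1/\sqrt{nT}+1/((1-p)T))$ & $T\gtrsim n/(1-p)^2$\\
Probability $\le p$, data-dependent, fixed $p$
 & $\Theta(1/\sqrt{nT}+(\log T)/T)$ & $T\gtrsim n\log^2n$\\
$\pi(h)=(1+h)^{-\theta}$, oblivious
 & $\Theta(1/\sqrt{nT}+1/T)$ & $T\gtrsim n$\\
$\pi(h)=(1+h)^{-\theta}$, data-dependent
 & $\Theta(1/\sqrt{nT}+T^{-\frac{\theta+1}{\theta+2}})$
 & $T\gtrsim n^{1+2/\theta}$\\
\bottomrule
\end{tabular}
\caption{Rates when $L,\Delta,\sigma,\zeta>0$ and $\theta>2$ are constants. The
last four rows are minimax rates from Corollary~\ref{cor:minimax}, under its
conditions. The lower bound with $\log T$ needs $T\gtrsim\log^5n$.}
\label{tab}
\end{table}

\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:setup}
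and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:theory}
states the upper and lower bounds, and Section~\ref{sec:concl} concludes. All
proofs are in the supplemental materials.

\section{Related Work}\label{sec:related}

\paragraph{Learning over lossy links}
\citet{ye} study decentralized SGD with partially received messages and recover
the asymptotic rate of reliable decentralized SGD. \citet{weintraub} return to
the sharded setting of \citet{yu}. They average the gradient blocks that arrive
and let workers keep stale model blocks. Their theory assumes independent drops,
and they list bursty and correlated drops as an open question. Our workers treat
stale model blocks in the same way.

\paragraph{Stale gradients and error feedback}
Keeping the last gradient of each worker goes back to incremental aggregated
gradient methods \citep{blatt}, and is used for unavailable clients by
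\citet{gu} and \citet{rodio}. Overwriting a stored block when a new one arrives
is also an instance of EF21 \citep{ef21}, or of EF21-P on the downlink
\citep{ef21p}, with contraction parameter $1-p$. For contractive compressors,
EF21 with momentum \citep{ef21m} needs no heterogeneity bound, but its rate has
extra terms of order $T^{-2/3}$ and $T^{-3/4}$. NEOLITHIC \citep{huang}
combines large batches with repeated communication. It attains the first two
terms of \eqref{eq:headline} up to a logarithm, and comes with a lower bound of
that form. Our \Last{} mode combines these known ingredients, and its analysis
removes the logarithm for oblivious drops. Our \Win{} mode adds the running sums
of \citet{hadjicostis}, read through a window that grows with the outage.

\paragraph{Emulating a reliable network}
Resending until every packet arrives gives the second term of
\eqref{eq:headline} with an extra factor $\log n$. On a complete graph, relays
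and codes can mask independent noise with constant overhead \citep{alon}, and
can tolerate a small fraction of faulty links at every node \citep{fischer}.
These methods do not help when a whole worker goes silent. In our model, hearing
once from every worker can take order $\log n$ rounds for fixed $p$, and order
$n^{1/\theta}$ rounds for power-law outages. Our oblivious rates contain neither
factor.

\paragraph{Lower bounds}
We use the method of hidden directions that must be found one at a time
\citep{woodworth,carmon}, rare informative samples \citep{arjevani}, and the
division of a hard function between two groups of workers \citep{shamir}.
\citet{tyurin} proves bandwidth lower bounds for zero-respecting methods with
random sparsification. That selective deletion can make two distributions
indistinguishable is familiar from the statistics of missing data; see
\citet{ma}. We need a sequential version, in which a worker can resend
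everything that was deleted, and a hard function suited to it.

\section{Problem Setup}\label{sec:setup}

There are $n$ workers and $m$ servers, and the problem is
\[
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad
f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x;\xi).
\]
The coordinates are split into $m$ blocks, and server $j$ owns block $j$. In
each round every worker evaluates one stochastic gradient. Its sample is
independent of the past and of the other workers' samples. An RS step and an AG
step follow. The AllReduce model of \citet{yu} is the case $m=n$, with no drops
between worker $i$ and server $i$.

\paragraph{Unreliable network connection}
The \emph{history} of a step consists of all samples and drops that precede it.
Let $\pi:\{0,1,\dots\}\to[0,1]$ be nonincreasing with $\pi(0)=1$. The drops have
\emph{profile} $\pi$ if the following holds for every server, each of the two
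directions, and all $t,h\ge1$:
\begin{quote}
Given the history of that direction's step in round $t$, the expected fraction
of the server's $n$ links that drop their packets in all of the rounds
$t,\dots,t+h-1$ is at most $\pi(h)$.
\end{quote}
For $0<p<1$, the drops are \emph{$p$-bounded} if every packet is dropped with
probability at most $p$ given the history of its step. Such drops have profile
$p^h$. The drops are \emph{oblivious} if the whole drop pattern is independent
of the samples. Otherwise they may depend on the history in any way. We never
assume independence between links.

The drops of \citet{yu} are oblivious and $p$-bounded. So are simultaneous
outages of all links with probability $p$ per round. A general profile also
allows a few links to be much worse than the rest.

\paragraph{Definitions and notations}
\begin{itemize}
\item $z^{(j)}$ is block $j$ of a server-side vector, and $z^{(i,j)}$ is block
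$j$ of worker $i$'s vector $z^{(i)}$.
\item $\beta(r)=\sum_{l\ge1}\sqrt{\pi(lr)}$ and
$h_0=\min\{h\ge1:\pi(h)\le1/2\}$.
\item $\pi$ is \emph{regular} with constant $C_0$ if $h_0<\infty$ and
$\beta(r)\le C_0\sqrt{\pi(r)}$ for all $r\ge h_0$. The profile $p^h$ is regular
with $C_0=4$ for every $p$. The profile $(1+h)^{-\theta}$ is regular for
$\theta>2$, since $\pi(lr)\le(2/l)^\theta\pi(r)$.
\item In our results $\lesssim$ and $\asymp$ hide factors that depend only on
$C_0$. Logarithms are natural.
\end{itemize}

\section{Algorithm}\label{sec:alg}

\subsection{The Algorithm: MPS}

MPS (Memory Parameter Server) runs in epochs on a fixed schedule and never waits
for a particular packet. In every RS step, each worker sends the blocks of its
newest \emph{message}, once it has one. In every AG step, each server sends its
block of the newest model. A worker overwrites a block of its local copy
whenever that block arrives. The round number tells a server which message a
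packet belongs to.

\begin{algorithm}[h]
\caption{MPS}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\gamma$, batch size $M\ge1$, waiting time
$r\ge1$, initial wait $T_0\ge0$, number of epochs $K$, and mode \Last{} or
\Win{}. The model $x_1$ and all local copies are $0$.
\FOR{$k=1,\dots,K$}
\STATE Let $w_k^{(i)}$ be worker $i$'s current copy. The worker evaluates $M$
stochastic gradients at $w_k^{(i)}$, one per round, and calls their average
$y_k^{(i)}$.
\STATE Its message $k$ is $y_k^{(i)}$ in mode \Last{}, and
$y_1^{(i)}+\dots+y_k^{(i)}$ in mode \Win{}.
\STATE Wait until message $k$ has been sent $r$ times ($T_0+r$ times if $k=1$).
\STATE Server $j$ sets $x_{k+1}^{(j)}=x_k^{(j)}-\gamma g_k^{(j)}$, where
$g_k^{(j)}$ is the average of the $n$ estimates \eqref{eq:est}.
\STATE Wait until $x_{k+1}$ has been sent $r$ times.
\ENDFOR
\STATE \textbf{Output:} $\hat x$, drawn uniformly from $x_1,\dots,x_K$.
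\end{algorithmic}
\end{algorithm}

The algorithm takes $T_0+K(M+2r-2)$ rounds. At update $k$, let $b$ be the
largest index of a message received on the link from worker $i$ to server $j$.
If none has been received, then $b=0$ and the estimate for this link is $0$.
Otherwise the estimate is
\begin{equation}\label{eq:est}
\frac1{b-a}\sum_{s=a+1}^by_s^{(i,j)}.
\end{equation}
In mode \Last{}, $a=b-1$, so the estimate is the last packet received. In mode
\Win{}, $a$ is the largest index of a received message with $a\le2b-k-1$, or $0$
if there is none. The sum in \eqref{eq:est} is then a received packet or the
difference of two received packets.

\subsection{MPS From a Global Viewpoint}

Let $\omega_{k,s}^{ij}\in[0,1]$ be the weight of $y_s^{(i,j)}$ in the estimate
at update $k$. These weights are functions of the drop pattern. For any family
$z=(z_k^{(i)})$, define
\begin{equation}\label{eq:hat}
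\widehat z_k^{(j)}=\frac1n\sum_{i=1}^n\sum_{s=1}^k\omega_{k,s}^{ij}z_s^{(i,j)},
\qquad \bar z_k=\frac1n\sum_{i=1}^nz_k^{(i)}.
\end{equation}
Then $g_k=\widehat y_k$, whereas a reliable network would give $g_k=\bar y_k$.

The purpose of mode \Win{} is to control noise. A worker's noise may sit in
different blocks in different epochs, so every stale block can carry the full
variance $\sigma^2/M$. Averaging over a window as long as the outage, or over
all received epochs if there are too few, makes the weights square-summable for
every drop pattern.

\section{Theoretical Guarantees and Discussion}\label{sec:theory}

\begin{assumption}\label{ass}
For some $L,\Delta>0$ and $\sigma,\zeta\ge0$:
\begin{enumerate}
\item \textbf{Smoothness:} every $\nabla f_i$ is $L$-Lipschitz.
\item \textbf{Bounded variance:} $\E\nabla F_i(x;\xi)=\nabla f_i(x)$ and
$\E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,x$.
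\item \textbf{Starting point:} $f(0)-\inf f\le\Delta$ and
$\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\zeta^2$.
\end{enumerate}
\end{assumption}
\citet{yu} require the last inequality at every point. We need it only at $0$,
where it always holds for some finite $\zeta$.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:upper}
Let Assumption~\ref{ass} hold, and let the drops have profile $\pi$ with
$\beta=\beta(r)<\infty$. Put $\beta'=\beta$ in mode \Last{} and
$\beta'=1+5\beta$ in mode \Win{}. Let $\kappa=\beta+\beta'(1+2\beta)$ and
$\gamma=1/((1+\kappa)L)$. Then
\[
\frac1K\sum_{k=1}^K\E\|\nabla f(x_k)\|^2\le(1+\kappa)\left[\frac{2L\Delta}K
+\Big(\frac{\nu\sigma}{\sqrt M}
+\sqrt{\pi(T_0+r)(\zeta^2+2L\Delta)}\Big)^2\right],
\]
where
\begin{enumerate}
\item[(a)] $\nu=1/\sqrt{n(1-p^r)}$ in mode \Last{}, if the drops are oblivious
and $p$-bounded;
\item[(b)] $\nu=3/\sqrt n$ in mode \Win{}, if the drops are oblivious;
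\item[(c)] $\nu=1/\sqrt n+3\beta$ in mode \Last{}, with no further condition.
\end{enumerate}
\end{theorem}

To state the rate in terms of the number of rounds $T$, define
\[
S=\frac{\sigma^2T}{L\Delta},\qquad h_1=\min\{h\ge h_0:\ S\,\pi(h)\le h^2\}.
\]

\begin{corollary}\label{cor:upper}
Let Assumption~\ref{ass} hold and let the drops have a regular profile $\pi$.
Put $h=h_0$ if they are oblivious and $h=h_1$ otherwise. Run MPS in the mode
given by Theorem~\ref{thm:upper}, with $r=h$, $T_0=\lfloor T/2\rfloor$,
$M=\max\{h,\lceil\sqrt{S/n}\rceil\}$, and as many epochs as fit into $T$ rounds.
Output $0$ if none fits. Then
\[
\E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}
+\frac{L\Delta h}T+\zeta^2\pi(\lceil T/2\rceil).
\]
For $\pi(h)=p^h$ we have
\begin{equation}\label{eq:geo}
h_0\asymp\frac1{1-p},\qquad
h_1\asymp1+\frac{\log(2+(1-p)^2S)}{\log(1/p)}.
\end{equation}
In particular, mode \Last{} satisfies \eqref{eq:headline} for oblivious
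$p$-bounded drops.
\end{corollary}

The lower bounds apply to every randomized $T$-round algorithm that accesses the
objective through the stochastic gradients of Section~\ref{sec:setup}. It may
use shared randomness and packets of unlimited size, and every machine may be
told all past drops. Its output may depend on everything any machine has seen.
Put $\Lambda=\lceil3\log(16nT)\rceil$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds. Let
$n\ge2$ and $d\ge CT^2\log(2nT)$, and let the integer $R\in[1,T]$ satisfy the
condition in one of these rows.
\begin{center}
\begin{tabular}{lll}
\toprule
&Condition&Drops\\
\midrule
(i)&$(R-1)^2\le S/n$&none\\
(ii)&$\pi(R-1)\ge1/2$&oblivious, profile $\pi$\\
(iii)&$(R-1)^2\le S\,\pi(R-1)$&data-dependent, profile $\pi$\\
(iv)&$R-1\le1/(8(1-p))$&oblivious, $p$-bounded\\
(v)&$R^2\Lambda^3\le S\,p^{4(R-1)}$&data-dependent, $p$-bounded\\
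\bottomrule
\end{tabular}
\end{center}
For every algorithm there are drops of the type in that row, and a problem
satisfying Assumption~\ref{ass} with $\zeta^2=L\Delta R/(12T)$, such that
\[
\E\|\nabla f(\hat x)\|^2\ge c\,L\Delta R/T.
\]
The problem satisfies $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and
$x$.
\end{theorem}

Row (i) is the known bound for reliable networks \citep{arjevani}. Rows (ii) and
(iv) follow the usual argument that progress requires communication, as in
\citet{huang}. Rows (iii) and (v) are the new part.

\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $\pi$ be regular and let $n,d$ be as in Theorem~\ref{thm:lower}. Put
\[
\mathcal E(h)=\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{nT}}
+\frac{L\Delta h}T\right\}.
\]
Take $h=h_0$ for the class of oblivious drops with profile $\pi$, and $h=h_1$
for the class of all drops with profile $\pi$. If
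$\mathcal E(h)\le\zeta^2\le L\Delta T/h_0$, the minimax value of
$\E\|\nabla f(\hat x)\|^2$ over that class and Assumption~\ref{ass} is
$\asymp\mathcal E(h)$.

For $\pi(h)=p^h$, both classes can be restricted to $p$-bounded drops. In the
data-dependent case this restriction requires $(1-p)^2S\ge\Lambda^5$.
\end{corollary}

Finally, the change of algorithm is needed. The next statement covers every
learning rate allowed by the theorem of \citet{yu}.

\begin{proposition}\label{prop:rps}
Consider RPS with independent drops, $n$ even, $d\ge2$, and
$0<\gamma\le1/(2L)$. There is a problem with $\sigma=0$ that satisfies
Assumption~\ref{ass}, with heterogeneity at most $\zeta^2$ everywhere, for which
$\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x_t)\|^2\gtrsim
\min\{L\Delta,\zeta\sqrt{\alpha_2L\Delta/T}\}$.
\end{proposition}

These results have the following consequences and limits.
\begin{itemize}
\item (\textbf{Comparison with RPS}) The leading term of \eqref{eq:headline}
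contains neither $p$ nor $\zeta$. With exact gradients and fixed $n$ and $p$,
MPS has rate $1/T$, while RPS cannot beat $1/\sqrt T$.
\item (\textbf{Comparison with reliable SGD}) Without drops,
Theorem~\ref{thm:upper}(c) is the classical bound $2L\Delta/K+\sigma^2/(nM)$.
For oblivious drops with $h_0=O(1)$, both terms of the reliable rate are kept up
to a constant that does not depend on $n$.
\item (\textbf{Linear speedup}) The statistical term dominates $L\Delta h/T$
exactly when $S\ge nh^2$. This gives the last column of Table~\ref{tab}. For
power laws, $h_0=1$ and $h_1$ is of order $1+S^{1/(\theta+2)}$.
\item (\textbf{Costs}) MPS needs to know a valid profile. In mode \Last{} a
server stores $n$ blocks, which is one model's worth when $m=n$. In mode \Win{}
it stores the running sums it has received.
\item (\textbf{What is not settled}) The lower bounds with drops use correlated
drops and servers that are separate from the workers. For independent drops, row
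(i) shows that the first two terms of \eqref{eq:headline} are optimal for each
fixed $p$. We do not prove that the factor $1/(1-p)$ is needed there. We also do
not determine the rate for irregular profiles, such as power laws with
$\theta\le2$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

With the traffic of RPS and some server memory, packet drops and data
heterogeneity both leave the leading term of the convergence rate. For regular
profiles, the remaining cost is a single waiting time. For oblivious drops it is
the time $h_0$ needed to hear from half of the links. For data-dependent drops
it is the time $h_1$ after which the links still silent can no longer hide the
gradient. In the worst case, no algorithm can shorten either time by more than a
constant factor.

\begin{thebibliography}{99}
\bibitem[Alon et~al.(2016)]{alon}
N.~Alon, M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler. Reliable
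communication over highly connected noisy networks. \emph{PODC}, 2016.
\bibitem[Arjevani and Shamir(2015)]{shamir}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex
learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower
bounds for non-convex stochastic optimization. \emph{Math.\ Program.}, 2023.
\bibitem[Blatt et~al.(2007)]{blatt}
D.~Blatt, A.~Hero, and H.~Gauchman. A convergent incremental gradient method
with a constant step size. \emph{SIAM J.\ Optim.}, 2007.
\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math.\ Program.}, 2020.
\bibitem[Fatkhullin et~al.(2023)]{ef21m}
I.~Fatkhullin, A.~Tyurin, and P.~Richt\'arik. Momentum provably improves error
feedback! \emph{NeurIPS}, 2023.
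\bibitem[Fischer and Parter(2025)]{fischer}
O.~Fischer and M.~Parter. All-to-all communication with mobile edge adversary:
almost linearly more faults, for free. arXiv:2505.05735, 2025.
\bibitem[Gruntkowska et~al.(2023)]{ef21p}
K.~Gruntkowska, A.~Tyurin, and P.~Richt\'arik. EF21-P and friends: improved
theoretical communication complexity for distributed optimization with
bidirectional compression. \emph{ICML}, 2023.
\bibitem[Gu et~al.(2021)]{gu}
X.~Gu, K.~Huang, J.~Zhang, and L.~Huang. Fast federated learning in the presence
of arbitrary device unavailability. \emph{NeurIPS}, 2021.
\bibitem[Hadjicostis et~al.(2016)]{hadjicostis}
C.~Hadjicostis, N.~Vaidya, and A.~Dom\'inguez-Garc\'ia. Robust distributed
average consensus via exchange of running sums. \emph{IEEE Trans.\ Automat.\
Control}, 2016.
\bibitem[Huang et~al.(2022)]{huang}
X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and nearly optimal
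algorithms in distributed learning with communication compression.
\emph{NeurIPS}, 2022.
\bibitem[Ma et~al.(2024)]{ma}
T.~Ma, K.~Verchand, T.~Berrett, T.~Wang, and R.~Samworth. Estimation beyond
missing (completely) at random. arXiv preprint, 2024.
\bibitem[Richt\'arik et~al.(2021)]{ef21}
P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin. EF21: a new, simpler,
theoretically better, and practically faster error feedback. \emph{NeurIPS},
2021.
\bibitem[Rodio and Neglia(2024)]{rodio}
A.~Rodio and G.~Neglia. FedStale: leveraging stale client updates in federated
learning. arXiv:2405.04171, 2024.
\bibitem[Tyurin(2025)]{tyurin}
A.~Tyurin. Proving the limited scalability of centralized distributed
optimization via a new lower bound construction. arXiv:2506.23836, 2025.
\bibitem[Weintraub et~al.(2025)]{weintraub}
E.~Weintraub, R.~Banner, and A.~Orda. Distributed training under packet loss.
arXiv:2507.07114, 2025.
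\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite
objectives. \emph{NeurIPS}, 2016.
\bibitem[Ye et~al.(2021)]{ye}
H.~Ye, L.~Liang, and G.~Y.~Li. Decentralized federated learning with unreliable
communications. arXiv:2108.02397, 2021.
\bibitem[Yu et~al.(2019)]{yu}
C.~Yu, H.~Tang, C.~Renggli, S.~Kassing, A.~Singla, D.~Alistarh, C.~Zhang, and
J.~Liu. Distributed learning over unreliable networks. \emph{ICML}, 2019.
arXiv:1810.07766.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Supplemental Materials}\end{center}

\section{Notations}

For a random sequence $z=(z_k)_{k\le K}$, put
$\tn z^2=\frac1K\sum_k\E\|z_k\|^2$. For a family $z=(z_k^{(i)})$, we also
average over $i$. Put $(Dz)_1=0$ and $(Dz)_k=z_k-z_{k-1}$ for $k\ge2$. We use
two facts.

\paragraph{Fact 1:}
If $z_k=\sum_{s\le k}z_{k,s}$ and
$\E\|z_{k,s}\|^2\le\lambda_{k-s}^2\E\|z'_s\|^2$ with $\lambda_l\ge0$, then
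$\tn z\le(\sum_l\lambda_l)\tn{z'}$. For families, squared norms are averaged
over $i$. To prove this, group the terms by $l=k-s$ and use the triangle
inequality.

\paragraph{Fact 2:}
Suppose that messages $s,\dots,s+l-1$ are all missing on a link at update
$k\ge s+l-1$. Then the link dropped $lr$ consecutive packets, starting with the
first transmission of message $s$. The same holds for models
$x_s,\dots,x_{s+l-1}$, $s\ge2$, that are missing at the start of epoch
$k\ge s+l-1$. Indeed, transmission is continuous, and each of these items has
been sent at least $r$ times by then.

\section{Proof of Theorem~\ref{thm:upper}}

Write $y_k^{(i)}=G_k^{(i)}+\varepsilon_k^{(i)}$ with
$G_k^{(i)}=\nabla f_i(w_k^{(i)})$. Given the past at the start of epoch $k$, the
vectors $\varepsilon_k^{(i)}$ are centered and independent across workers, and
$\E\|\varepsilon_k^{(i)}\|^2\le\sigma^2/M$. This holds for data-dependent drops
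too, because the query point is fixed during the epoch. All second moments below
are finite, by induction on $k$. We bound the effects of stale models, stale
gradients and noise in turn.

\begin{lemma}\label{lem:down}
$\tn{w-x}\le\beta\gamma\tn g$ and $\tn{Dw}\le(1+2\beta)\gamma\tn g$.
\end{lemma}
\begin{proof}
Let $P_{s,k}^{(i)}$ project onto the blocks for which worker $i$ has received
none of $x_s,\dots,x_k$ by the start of epoch $k$. Then
$x_k-w_k^{(i)}=\sum_{s=2}^kP_{s,k}^{(i)}(Dx)_s$. Let $\varphi_j$ be the fraction
of workers for which block $j$ is such a block. We have
\[
\frac1n\sum_i\|P_{s,k}^{(i)}(Dx)_s\|^2=\sum_j\varphi_j\|(Dx)_s^{(j)}\|^2.
\]
The vector $(Dx)_s$ is determined before $x_s$ is first sent. By Fact~2 and the
profile, the expectation is at most $\pi((k-s+1)r)\,\E\|(Dx)_s\|^2$. Fact~1 gives
$\tn{w-x}\le\beta\tn{Dx}\le\beta\gamma\tn g$. The second claim follows from
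$\tn{Dw}\le\tn{Dx}+2\tn{w-x}$.
\end{proof}

\begin{lemma}\label{lem:up}
Let $z$ be a family such that $z_s^{(i)}$ is determined before message $s$ is
first sent. Then
\[
\tn{\bar z-\widehat z}\le\beta'\tn{Dz}
+\Big(\pi(T_0+r)\,\frac1n\sum_i\E\|z_1^{(i)}\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $k$ and a link, and omit the link's indices. Put
$c_s=\sum_{s'<s}\omega_{k,s'}$ if $b\ge1$, and $c_s=1$ if $b=0$. Then
$c_s\in[0,1]$, and summation by parts gives
\begin{equation}\label{eq:parts}
z_k-\sum_s\omega_{k,s}z_s=\mathbf 1\{b=0\}z_1+\sum_{s=2}^kc_s(Dz)_s.
\end{equation}
If coefficients $c^{i}\in[0,1]$ are nonzero for a fraction $\varphi$ of the
workers, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Big\|\frac1n\sum_ic^ie^i\Big\|^2\le\varphi\cdot\frac1n\sum_i\|e^i\|^2
\quad\text{for all vectors }e^i.
\end{equation}
Average \eqref{eq:parts} over workers and apply \eqref{eq:cs} to each term in
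each block.

The event $b=0$ requires the first $T_0+r$ transmissions of message $1$ to be
dropped. This gives the last term of the lemma. For the term with index $s$, we
bound the expectation of $\varphi$ given the history of the first transmission
of message $s$. That history determines $(Dz)_s$. Put $l=k-s$.

In mode \Last{}, $c_s\ne0$ means that messages $s,\dots,k$ are missing. The
conditional expectation is at most $\pi((l+1)r)$, and Fact~1 gives the factor
$\beta$.

In mode \Win{}, use $\varphi\le1$ for $l=0$. For $l\ge1$, put
$l'=\lceil l/3\rceil$ and suppose $c_s\ne0$. If $k-b\ge l'$, which includes the
case $b=0$, then messages $k-l'+1,\dots,k$ are missing. Otherwise
\[
2b-k-1\ge k-2l'+1\ge s+l'-1.
\]
Since $c_s\ne0$ forces $a<s$, the definition of $a$ then shows that messages
$s,\dots,s+l'-1$ are missing. Both runs start at index $s$ or later. By Fact~2
and the tower property, the conditional expectation is at most $2\pi(l'r)$.
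Each $l'$ comes from three values of $l$, so Fact~1 gives the factor
$1+3\sqrt2\beta\le1+5\beta$.
\end{proof}

\begin{lemma}\label{lem:noise}
In each of the cases (a), (b) and (c),
$\tn{\widehat\varepsilon}\le\nu\sigma/\sqrt M$.
\end{lemma}
\begin{proof}
For (c), we have $\tn{\bar\varepsilon}\le\sigma/\sqrt{nM}$,
$\tn{D\varepsilon}\le2\sigma/\sqrt M$ and $\sqrt{\pi(T_0+r)}\le\beta$. Apply
Lemma~\ref{lem:up} to $\varepsilon$.

For (a) and (b), condition on the whole drop pattern. The weights become
deterministic, and the law of the samples does not change. Terms of
\eqref{eq:hat} with different pairs $(i,s)$ are therefore uncorrelated, so
\begin{equation}\label{eq:orth}
\E\|\widehat\varepsilon_k\|^2=\frac1{n^2}\sum_{i,j}\sum_{s\le k}
\E\big[(\omega_{k,s}^{ij})^2\|\varepsilon_s^{(i,j)}\|^2\big].
\end{equation}
In case (a), $\omega_{k,s}^{ij}\ne0$ requires messages $s+1,\dots,k$ to be
missing. Given $\varepsilon_s$, this has probability at most $p^{(k-s)r}$.
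Summing over $j$, $s$ and $i$ gives $\sigma^2/(nM(1-p^r))$.

In case (b), let $a<s\le b$. If $2b-k-1\ge0$, then $a\le2b-k-1$, and so
$2(b-a)\ge k-a+1\ge k-s+2$. Otherwise $a=0$ and $b-a\ge s$. For every link and
every pattern we thus have
\[
(\omega_{k,s}^{ij})^2\le\frac4{(k-s+2)^2}+\frac1{s^2}.
\]
The right side does not depend on $j$, and its sum over $s\le k$ is less than
$9$. Hence \eqref{eq:orth} is at most $9\sigma^2/(nM)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$, so
$\frac1n\sum_i\|G_1^{(i)}\|^2\le\zeta^2+2L\Delta$. It also gives
$\tn{DG}\le L\tn{Dw}$ and $\tn{\bar G-\nabla f(x)}\le L\tn{w-x}$. Write
\[
g-\nabla f(x)=\widehat\varepsilon+(\widehat G-\bar G)+(\bar G-\nabla f(x)).
\]
With $N=\nu\sigma/\sqrt M+\sqrt{\pi(T_0+r)(\zeta^2+2L\Delta)}$, the three lemmas
give $\tn{g-\nabla f(x)}\le N+\kappa L\gamma\tn g$. By Cauchy--Schwarz and
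$L\gamma=1/(1+\kappa)$,
\begin{equation}\label{eq:err}
\tn{g-\nabla f(x)}^2\le(1+\kappa)\big(N^2+\kappa L^2\gamma^2\tn g^2\big)
=(1+\kappa)N^2+(1-L\gamma)\tn g^2.
\end{equation}
The standard descent inequality for an $L$-smooth function reads
\[
f(x_{k+1})\le f(x_k)-\frac\gamma2\|\nabla f(x_k)\|^2
-\frac\gamma2(1-L\gamma)\|g_k\|^2+\frac\gamma2\|g_k-\nabla f(x_k)\|^2.
\]
Sum it over $k$, take expectations and insert \eqref{eq:err}. The terms in
$\tn g^2$ cancel, leaving
$\tn{\nabla f(x)}^2\le2\Delta/(\gamma K)+(1+\kappa)N^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:upper}}

An epoch takes at most $3M$ rounds, apart from the initial wait. If none fits,
then $T<6M$ and $\|\nabla f(0)\|^2\le12L\Delta M/T$. Otherwise $K\ge T/(12M)$.
By the choice of $M$,
\[
\frac{L\Delta M}T+\frac{\sigma^2}{nM}
\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta h}T.
\]
Regularity gives $\beta\le C_0$, so $\kappa\lesssim1$. In case (a), used with
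$\pi(h)=p^h$, we have $p^r\le1/2$. In case (c), the additional noise term is
\[
\frac{\beta^2\sigma^2}M\le\frac{C_0^2\sigma^2\pi(h_1)}{h_1}
\le\frac{C_0^2L\Delta h_1}T.
\]
It remains to bound the initial term. Monotonicity gives
$l\sqrt{\pi(lh_0)}\le\beta(h_0)\le C_0$. Taking
$l=\lfloor\lceil T/2\rceil/h_0\rfloor$, or using $\pi\le1$ if this is $0$, we get
\begin{equation}\label{eq:init}
\pi(T_0+r)\le\pi(\lceil T/2\rceil)\lesssim\min\{1,h_0^2/T^2\}\le h_0/T.
\end{equation}
Theorem~\ref{thm:upper} now gives the rate.

For \eqref{eq:geo}, put $q=1-p$ and $\lambda=\log(1/p)$, so that
$1/\lambda\le1/q\le1+1/\lambda$. From $1-hq\le p^h\le e^{-hq}$ we get
$1/(2q)\le h_0\le2/q$. Any integer $h\ge1+2\log(2+q^2S)/\lambda$ satisfies
$h\ge1/q$ and $p^h\le1/(2+q^2S)$. It therefore has $p^h\le1/2$ and
$Sp^h\le h^2$, so $h_1\le h$. Conversely,
$q^2S\le(\lambda h_1)^2e^{\lambda h_1}\le e^{3\lambda h_1}$ and
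$2\le e^{\lambda h_1}$. Hence $2+q^2S\le e^{4\lambda h_1}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The hard function has $K$ hidden directions $u_k$ and $K$ keys $v_k$. One group
of workers can learn $v_k$ once $u_{k-1}$ is known. The other group can learn
$u_k$ once $v_k$ is known. The network will keep each key from the second group
for about $R$ rounds. In this section,
\[
K=\lceil2T/R\rceil,\qquad
\epsilon^2=\frac{L\Delta}{6K}\in
\Big[\frac{L\Delta R}{18T},\frac{L\Delta R}{12T}\Big].
\]

\subsection{The hard function}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on
$[1,\infty)$. Put $\psi(z;e)=\ip ez\chi(\|z\|)$. This is linear in $e$, and its
gradient and Hessian in $z$ have norm at most $C_\psi\|e\|$ for a universal
$C_\psi\ge1$. Set
\[
\rho=\frac1{16C_\psi},\qquad\eta=\frac\rho{8C_\psi},\qquad
\delta=\frac\eta{12\sqrt K},\qquad
d_1=\lceil2\delta^{-2}\log(16nTK)\rceil.
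\]
Take disjoint sets of coordinates, one of size $\Lambda$ and $K$ of size $d_1$,
with projections $P_0,P_1,\dots,P_K$. They exist because $K\le2T$ and
$d\ge CT^2\log(2nT)$. Independently for $k=1,\dots,K$, draw uniform sign vectors,
scaled to unit length, $v_k$ in the range of $P_0$ and $u_k$ in the range of
$P_k$.

Let $\phi(t)$ equal $0$ for $t\le0$, $-t^2$ for $0\le t\le1/2$, and $1/4-t$ for
$t\ge1/2$. Then $\phi'\in[-1,0]$ and $\phi'$ is $2$-Lipschitz. For
$J\subseteq\{1,\dots,K-1\}$, put $u_J=\sum_{k\in J}u_k$ and $k(J)=1+\max J$, with
$k(\emptyset)=1$. Define
\begin{align*}
H(x)&=\tfrac12\|x\|^2+\sum_{k=1}^K
\phi\Big(\ip{u_k}x-\delta\sqrt{1+\|P_kx\|^2}\Big),\\
A(x)&=-\frac\rho4\sum_J\psi\big(4(x-u_J);\,v_{k(J)}\big),\\
B(x)&=-\frac{\eta\rho}2\sum_J
\psi\Big(\frac2\rho(x-u_J-\rho v_{k(J)});\,u_{k(J)}\Big),
\end{align*}
and $\Phi=H+A+B$. Term $J$ of $A$ is supported within distance $1/4$ of $u_J$.
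Term $J$ of $B$ is supported within distance $\rho/2$ of $u_J+\rho v_{k(J)}$,
hence within $3\rho/2<1/8$ of $u_J$. The points $u_J$ are at least $1$ apart, so
the terms of each sum have disjoint supports. Consequently
\begin{equation}\label{eq:bumps}
\|\nabla A\|\le\tfrac1{16},\qquad\|\nabla B\|\le\tfrac\rho8,\qquad
\|\nabla^2A\|,\ \|\nabla^2B\|\le\tfrac14,\qquad|A|+|B|\le\tfrac14.
\end{equation}

\begin{lemma}\label{lem:hard}
$H$ is $4$-smooth and $\Phi(0)-\inf\Phi\le K$. If $\ip{u_K}x\le0$, then
$\|\nabla\Phi(x)\|\ge\eta/2$.
\end{lemma}
\begin{proof}
The $k$th term of the sum in $H$ depends only on $P_kx$. Its gradient is
Lipschitz with constant $2(1+\delta)^2+\delta\le3$. So $H$ is $4$-smooth.

Let $H_0$ be $H$ with $\delta$ replaced by $0$. Since $\phi$ is nonincreasing and
$t^2/2+\phi(t)\ge-1/4$, we have $H\ge H_0\ge-K/4$. Together with $\Phi(0)=0$ and
\eqref{eq:bumps}, this bounds the gap.

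Now let $\ip{u_K}x\le0$. Put $J=\{l:\ip{u_l}x\ge1/2\}$, $k=k(J)$ and $z=x-u_J$.
Every other point $u_{J'}$ is at distance at least $1/2$ from $x$, so only term
$J$ of $A$ and of $B$ matters. By the definition of $\phi$, the vector
$\nabla H_0(x)$ is $z$ with each component $\ip{u_l}z$, $l\notin J$, replaced by
$-|\ip{u_l}z|$. In particular it has norm $\|z\|$. Also
\[
\|P_l(\nabla H-\nabla H_0)(x)\|\le2\delta\sqrt{1+\|P_lx\|^2}+\delta
\le5\delta+2\delta\|P_lz\|
\]
for $l\ge1$, and therefore
\begin{equation}\label{eq:pert}
\|\nabla H(x)-\nabla H_0(x)\|\le5\eta/12+\eta\|z\|/6.
\end{equation}

\emph{Case 1: $\|z\|\ge1/8$.} Here $\nabla B(x)=0$. By \eqref{eq:bumps},
\eqref{eq:pert} and $\eta\le1/128$,
\[
\|\nabla\Phi(x)\|\ge(1-\eta/6)/8-1/16-5\eta/12\ge\eta/2.
\]

\emph{Case 2: $\|z\|<1/8$.} Here $\nabla A(x)=-\rho v_k$, which is orthogonal to
every $u_l$. So $\|\nabla(H_0+A)(x)\|=\|z-\rho v_k\|$. If this is at least
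$\rho/4$, then $\|\nabla(H_0+A+B)(x)\|\ge\rho/8\ge\eta$. Otherwise
$\nabla B(x)=-\eta u_k$, and since $k\notin J$,
\[
\ip{u_k}{\nabla(H_0+A+B)(x)}=-|\ip{u_k}z|-\eta\le-\eta.
\]
In both situations \eqref{eq:pert} is at most $\eta/2$, and the claim follows.
\end{proof}

Split the workers into a group $\mathcal A$ of size $\lfloor n/2\rfloor$ and the
rest, $\mathcal B$. Put $\Phi_i=H+\frac n{|\mathcal A|}A$ for $i\in\mathcal A$,
$\Phi_i=H+\frac n{|\mathcal B|}B$ for $i\in\mathcal B$, and
\[
f_i(x)=\frac{6\epsilon^2}L\,\Phi_i\Big(\frac{Lx}{6\epsilon}\Big).
\]
The $\Phi_i$ average to $\Phi$, and both weights are at most $3$. By
Lemma~\ref{lem:hard} and \eqref{eq:bumps}, each $f_i$ is $L$-smooth,
$f(0)-\inf f\le\Delta$, and $\|\nabla f_i-\nabla f\|\le\epsilon\le\zeta$
everywhere. From now on queries and outputs are written in the coordinates of
$\Phi$.

Workers in $\mathcal B$ get exact gradients. A sample of a worker in $\mathcal A$
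specifies vectors $\xi_1,\dots,\xi_K$, and $F_i(\cdot\,;\xi)$ is $f_i$ with each
$v_k$ replaced by $\xi_k$. We will always arrange that
\begin{equation}\label{eq:S1}
\E\xi_k=v_k,\qquad\E\|\xi_k-v_k\|^2\le16S/R.\tag{S1}
\end{equation}
By linearity of $\psi$ in $e$ and disjointness of supports, the stochastic
gradient is then unbiased. Its variance is at most
$(3\epsilon/16)^2\cdot16S/R\le\sigma^2$.

\subsection{Stages}

Each construction below divides the rounds into consecutive \emph{stages}. The
boundaries are determined by coins that are independent of all $u_k$ and $v_k$.
The samples and drops depend neither on the $u_k$ nor on the algorithm. Only RS
packets are dropped, and nothing is dropped after stage $K$. To \emph{mute} a
worker in a round is to drop all its RS packets in that round.

The \emph{truncated run} uses the same random seed, samples and drops as the true
run. In stage $k\le K$, however, gradients are computed after deleting
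\begin{itemize}
\item the terms of the sum in $H$ with index at least $k$,
\item the terms of $A$ with $k(J)>k$, and the terms of $B$ with $k(J)\ge k$.
\end{itemize}
It stops after round $T$ or stage $K$, whichever comes first. Up to the end of
stage $k$, this run does not involve $u_k,\dots,u_K$. In stage $k$, its gradients
involve $v_k$ only through the components $\xi_k$ drawn in $\mathcal A$.

\begin{lemma}\label{lem:stage}
Suppose that \eqref{eq:S1} holds, together with the following.
\begin{enumerate}
\item[(S2)] Each stage lasts $R$ rounds with probability at least $7/8$.
\item[(S3)] In the truncated run, given the stage boundaries, the queries of
$\mathcal B$ in stage $k$ are independent of $v_k$, for each $k\le K$.
\end{enumerate}
Then $\E\|\nabla f(\hat x)\|^2\ge\eta^2\epsilon^2/16$ for some fixed choice of
the $u_k$ and $v_k$.
\end{lemma}
\begin{proof}
Call a query $x$ in stage $k$ of the truncated run \emph{bad} if
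$\ip{u_l}x>\delta\|P_lx\|$ for some $l\ge k$, or if it is made in $\mathcal B$
and $\|P_0x-\rho v_k\|\le\rho/2$. The latter implies $P_0x\ne0$ and
$\ip{v_k}x\ge\frac{\sqrt3}2\|P_0x\|$. Condition on the stage boundaries. By
independence and Hoeffding's inequality, a bad query occurs with probability at
most
\[
nT\big(Ke^{-d_1\delta^2/2}+e^{-3\Lambda/8}\big)\le1/8.
\]

At a query that is not bad, every deleted term has zero gradient. For the terms
of $H$, the argument of $\phi$ is negative. A term of $A$ or $B$ with $k(J)>k$
has $l=\max J\ge k$. On its support $\ip{u_l}x\ge3/4$ and $\|P_lx\|\le5/4$, so a
query there is bad. On the support of a term of $B$ with $k(J)=k$, we have
$\|P_0x-\rho v_k\|\le\rho/2$. By induction on rounds, the two runs therefore
agree if no query is bad.

By (S2) and Markov's inequality, with probability at least $3/4$ at least half
of the first $K$ stages last $R$ rounds. These stages then cover all $T$ rounds,
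and the truncated output is independent of $u_K$. By symmetry, its inner product
with $u_K$ is nonpositive with conditional probability at least $1/2$. So the
true output has this property with probability at least $3/8-1/8=1/4$.
Lemma~\ref{lem:hard} gives the bound on average over the $u_k$ and $v_k$, and
hence for some fixed choice.
\end{proof}

Since $\epsilon^2\ge L\Delta R/(18T)$, it remains to arrange (S1)--(S3) in each
row of the theorem. Packets sent in the last round of a stage arrive after all
queries of that stage, so they do not affect (S3). For $R=1$, take $\xi_k=v_k$,
no drops, and stages of one round. Assume now that $R\ge2$.

\subsection{Rows (ii) and (iv): oblivious outages}

Take $\xi_k=v_k$, so (S1) holds.

For (ii), every stage has $R$ rounds, and $\mathcal A$ is muted in all but the
last. At most half of any server's links are silent, and never for $R$ rounds in
a row. Since $\pi(h)\ge1/2$ for $h\le R-1$, the drops have profile $\pi$.

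For (iv), all workers are muted together with probability $p$, independently in
each round. A stage ends with its first unmuted round or its $R$th round,
whichever comes first. It lasts $R$ rounds with probability $p^{R-1}\ge7/8$.

In both cases nothing leaves $\mathcal A$ before the last round of a stage, so
(S3) holds.

\subsection{Rows (i) and (iii): delaying the informative samples}

Put $(\mu,Q)=(1/n,0)$ for (i), and
$(\mu,Q)=(\pi(R-1),\lfloor n\pi(R-1)\rfloor)$ for (iii). In both cases
$n\mu\le Q+1$ and $(R-1)^2\le S\mu$. Let $\tau=\mu/(8(R-1))$. Each sample has a
Bernoulli$(\tau)$ coin $Z$, and $\xi_k=Zv_k/\tau$. The variance of $\xi_k$ is at
most $1/\tau\le8S/(R-1)\le16S/R$, which gives (S1).

Call a worker \emph{informed} once it has drawn $Z=1$ in the current stage. A
stage ends with its $R$th round, or earlier with the first round in which more
than $Q$ workers are informed. In its last round nothing is dropped. In its other
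rounds the informed workers are muted.

For (i), this drops nothing. For (iii), at most a fraction $\pi(R-1)$ of the
workers is muted at any time, and never for $R$ rounds in a row. So the drops
have profile $\pi$. By Markov's inequality, a stage ends early with probability
at most $n\tau(R-1)/(Q+1)\le1/8$, which gives (S2).

Finally, fix all the coins $Z$. Before the last round of stage $k$, every
delivered RS packet from $\mathcal A$ comes from a worker whose samples in this
stage were all zero. By induction on rounds, no delivered packet of the truncated
run depends on $v_k$ until then. This gives (S3).

\subsection{Row (v): cancelling the signal}

Now an informed worker cannot be silenced, because it gets through with
probability at least $1-p$ in every round and can then report all its samples.
Instead the network tilts its decisions so that what gets through has a law that
does not depend on $v_k$.

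\paragraph{Samples and stages}
Put $\vartheta=p^{2(R-1)}/(2\Lambda)$, and let $e_1,\dots,e_\Lambda$ be the
coordinate vectors in the range of $P_0$. Each sample has a Bernoulli$(1/R)$ coin
$Z$. If $Z=0$, all $\xi_k$ are zero. If $Z=1$, they are independent, with
\[
\xi_k=\pm\frac{R\sqrt\Lambda}\vartheta\,e_j\quad\text{with probability}\quad
\frac{1\pm\vartheta\sqrt\Lambda\ip{v_k}{e_j}}{2\Lambda}.
\]
Then $\E\xi_k=v_k$ and
$\E\|\xi_k\|^2=R\Lambda/\vartheta^2=4R\Lambda^3p^{-4(R-1)}\le4S/R$, which gives
(S1). Given $Z=1$, the likelihood ratio $\ell$ of $\xi_k$ with respect to the
uniform law on its $2\Lambda$ values is $1+\vartheta$ or $1-\vartheta$. Put
$\ell=1$ if $Z=0$.

A stage ends with its $R$th round, or earlier with the first round in which some
worker has drawn $Z=1$ more than $\Lambda$ times in the stage. It ends early with
probability at most $n/(\Lambda+1)!\le1/8$, which gives (S2).

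\paragraph{Drops}
Nothing is dropped in the last round of a stage. In the other rounds of stage
$k$, the network treats each worker of $\mathcal A$ separately. It keeps a number
$s$ for the worker, equal to $1$ at the start of the stage. Let $\ell$ be the
likelihood ratio of the component $\xi_k$ of the worker's current sample.
\begin{itemize}
\item With probability $(1-p^2)/(s\ell)$, it delivers all the worker's packets
and resets $s$ to $1$.
\item Otherwise it mutes the worker and replaces $s$ by $1+(s\ell-1)/p^2$.
\end{itemize}
We check that this is well defined and $p$-bounded. Consider the $t$th round
since the last reset or the start of the stage, so $t\le R-1$. Let
$N_t\le\Lambda$ count the coins $Z=1$ in these $t$ rounds. We claim that
\begin{equation}\label{eq:steer}
|s\ell-1|\le2\vartheta N_t\,p^{-2(t-1)}\le p^{2(R-t)}\le p^2.
\end{equation}
By induction and the update rule,
$|s-1|\le2\vartheta N_{t-1}p^{-2(t-1)}\le1$ at the start of the round. Hence
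$|s\ell-1|\le|s-1|+2\vartheta Z$, which proves \eqref{eq:steer}. The delivery
probability thus lies between $(1-p^2)/(1+p^2)\ge1-p$ and $1$.

\paragraph{Independence}
Fix all the coins $Z$, and hence the stage boundaries. Compare one worker's
components $\xi_k$ and mute decisions in stage $k$ with a \emph{reference law}.
Under that law the nonzero $\xi_k$ are uniform, and the worker is muted
independently with probability $p^2$. It does not involve $v_k$.

The likelihood ratio of the worker's sequence so far equals $s$. Indeed, drawing
a sample turns the ratio $s$ into $s\ell$. A delivery or a mute then turns it
into
\[
s\ell\cdot\frac{(1-p^2)/(s\ell)}{1-p^2}=1
\qquad\text{or}\qquad
s\ell\cdot\frac{1-(1-p^2)/(s\ell)}{p^2}=1+\frac{s\ell-1}{p^2},
\]
respectively. So every sequence that ends with a delivery has exactly its
reference probability. In particular, after a reset, the next delivery occurs in
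any given round with its reference probability. By taking complements, so does
the event that no further delivery occurs before the last round of the stage.

Define the worker's \emph{record} as its mute decisions before the last round of
stage $k$, together with its components $\xi_k$ in this stage up to the last
delivery among those rounds. We have shown that the record has its reference law,
whatever $v_k$ is. Given $v_k$ and the coins $Z$, the records of different
workers are independent.

Let $\mathcal G$ consist of the algorithm's seed, all $u_l$, all coins $Z$, the
keys $v_l$ and all sample components $\xi_l$ with $l<k$, and the drops of earlier
stages. Then $\mathcal G$ is independent of $v_k$. Given $\mathcal G$ and $v_k$,
the records still have the product of their reference laws. So $\mathcal G$ and
the records are jointly independent of $v_k$.

In the truncated run, a worker's packet depends only on $\mathcal G$, on past
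drops, on the packets it has received, and on its own components $\xi_k$ so far
in stage $k$. If the packet is delivered before the last round of the stage,
these components are in the record. By induction on rounds, all such packets, the
servers' replies, and all queries of $\mathcal B$ in stage $k$ are functions of
$\mathcal G$ and the records. This proves (S3) and completes the proof of
Theorem~\ref{thm:lower}. \qed

\section{Proof of Corollary~\ref{cor:minimax}}

By \eqref{eq:init} and $\zeta^2\le L\Delta T/h_0$, the last term in
Corollary~\ref{cor:upper} is $\lesssim L\Delta h_0/T$. Outputting $0$ gives error
at most $2L\Delta$. The better of the two algorithms attains $\mathcal E(h)$ up
to a constant.

Each condition in Theorem~\ref{thm:lower} stays true when $R$ decreases, so we
may replace $R$ by $\min\{R,T\}$ below. Row (i) allows
$R=1+\lfloor\sqrt{S/n}\rfloor$, which gives the statistical term. Row (ii) allows
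$R=h_0$. If $h_1>h_0$, row (iii) allows $R=h_1$, by minimality of $h_1$.

For $p$-bounded drops, put $q=1-p$ and $\lambda=\log(1/p)\ge q$. Row (iv) allows
$R=1+\lfloor1/(8q)\rfloor\asymp h_0$. If $X=q^2S\ge\Lambda^5$, take
$R=1+\lfloor\log X/(16\lambda)\rfloor$. Then $R\le X^{1/16}/q$, so
\[
R^2\Lambda^3p^{-4(R-1)}\le q^{-2}X^{1/8+3/5+1/4}\le S.
\]
Row (v) applies, and $R\asymp h_1$ by \eqref{eq:geo}.

The estimates in the proof of \eqref{eq:geo} give $R\le2h$ in the last two
choices. So $L\Delta R/(12T)\le\mathcal E(h)\le\zeta^2$ in every case, and the
hard problems belong to the class. \qed

\section{Proof of Proposition~\ref{prop:rps}}

We use the following description of RPS from \citet[Section 4.2 and Appendix
D]{yu}. Let the row vector $V_t$ hold the workers' values of one coordinate after
their local steps. Their next values are $V_tW_t$, where $W_t$ is independent of
$V_t$ and its columns sum to one. With $A_n=\mathbf 1\mathbf 1^\top/n$ and some
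$\alpha\in[0,1]$,
\[
\E W_t=\alpha I+(1-\alpha)A_n,\qquad
\E[W_tA_nW_t^\top]=\alpha_2I+(1-\alpha_2)A_n.
\]
We may assume $\zeta>0$. Let $b_i=\pm\zeta$ with $\sum_ib_i=0$, and let
$\mu=\min\{L,1/(2\gamma T)\}$. Use two coordinates $(y,z)$ and set
\[
f_i=\tfrac L2y^2+b_iy+\tfrac\mu2\big(z-\sqrt{2\Delta/\mu}\big)^2.
\]
All workers hold the same $z$. It contributes at least
$2\mu\Delta(1-\gamma\mu)^{2T}\ge\mu\Delta/2$ to each squared gradient norm. If
$\gamma LT\le2$, then $\mu\ge L/4$ and we are done.

Otherwise $T>4$, and this contribution is at least $\Delta/(4\gamma T)$. Let the
row vector $Y_t$ hold the workers' values of $y$, so that
$V_t=(1-\gamma L)Y_t-\gamma b$ and $\E\ip{Y_{t+1}}b=\alpha\E\ip{V_t}b$. By
induction $\E\ip{V_t}b\le-\gamma n\zeta^2$. Since $b$ is orthogonal to
$\mathbf 1$, Cauchy--Schwarz gives $\E\|V_t(I-A_n)\|^2\ge\gamma^2n\zeta^2$. Hence
\[
\E\bar y_{t+1}^2=(1-\gamma L)^2\E\bar y_t^2+\frac{\alpha_2}n\E\|V_t(I-A_n)\|^2
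\ge(1-\gamma L)^2\E\bar y_t^2+\alpha_2\gamma^2\zeta^2.
\]
At least half of the rounds have $t-1\ge T/4$. For these,
$L^2\E\bar y_t^2\ge\frac12(1-e^{-1})\alpha_2\gamma L\zeta^2$. The average squared
gradient norm is therefore
$\gtrsim\Delta/(\gamma T)+\alpha_2\gamma L\zeta^2
\ge2\zeta\sqrt{\alpha_2L\Delta/T}$. \qed

\end{document}
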